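\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf The Price of Pathwise Guarantees for Batched Updates\\
in Smooth Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batching yields high-probability guarantees from a single fact: the mean of $H$ stochastic gradients lies within some radius $\sigma/\sqrt H$ of the true gradient. For $L$-smooth, $\mu$-strongly convex objectives, a recent analysis of this kind loses a factor $\kappa=L/\mu$ against the optimal statistical rate. We determine how much of this loss can be removed. We consider deterministic methods that choose query points and batch sizes adaptively, and that must reach accuracy $\eps$ for \emph{all} errors within these radii. When the dimension exceeds the sample budget by at least $\kappa+1$ and the initial gap may be as large as $10\eps$, every such method needs
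\[
\exp\Big((1-o(1))\sqrt{\log\kappa\,\log\log\kappa}\Big)\,\frac{\sigma^2}{\mu\eps}
\]
samples as $\kappa\to\infty$. A nested batching scheme matches this bound in every dimension, including the leading constant in the exponent, apart from one extra sample per update. From initial gap $\Delta$, it makes $\kappa^{1/2+o(1)}\log(2\Delta/\eps)$ updates. The scheme also applies to federated learning with arbitrarily heterogeneous agents.
\end{abstract}

\section{Introduction}
We study the minimization of a smooth, strongly convex function from noisy gradients. High-probability guarantees for this task usually rest on martingale arguments that follow the noise along the trajectory. Zhu, Heath, and Mitra~\cite{zhu} recently gave a much shorter route. Their \texttt{Batched SGD} averages many samples at a frozen iterate before each step. One concentration inequality bounds the norm of every batch error, and the rest of the proof is deterministic. We call such a guarantee \emph{pathwise}, since it holds on every sample path that obeys the norm bounds.

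Pathwise guarantees are modular. They apply to any gradient estimator with a confidence radius, whether or not its errors are biased or dependent. However, the statistical term in~\cite{zhu} carries the condition number $\kappa$, which martingale analyses avoid~\cite{ghadimi}. Is this factor caused by the algorithm, or by the way the noise is handled?

Earlier work leaves a polynomial gap. Gradient descent with growing batches also pays a factor $\kappa$~\cite{friedlander,byrd}, and restarting the accelerated method of~\cite{daspremont} lowers it to $\sqrt\kappa$. Accuracy schedules for fixed methods are optimized in~\cite{vandessel,liu}. The closest work is that of Paing and Jacot~\cite{paing}, who study oracles whose accuracy has a price. Their deterministic baseline pays a factor $\kappa$, while their lower bound does not grow with $\kappa$. They obtain polylogarithmic overhead in expectation by randomized multilevel debiasing (see also~\cite{hu}), but that guarantee is no longer pathwise.

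We close the gap in high dimension. The answer is governed by
\begin{equation}
\cP(\kappa):=\exp\big(\sqrt{\log\kappa\,\log\log\kappa}\big),
\end{equation}
which grows faster than every power of $\log\kappa$ and more slowly than every positive power of $\kappa$. Logarithms are natural. Each $o(1)$ depends only on $\kappa$ and vanishes as $\kappa\to\infty$.

$\bullet$ \textbf{A Sharp Lower Bound.} Our main result, Theorem~\ref{thm:lower}, covers every deterministic batched method with $T$ samples in dimension $d\ge T+\kappa+1$. A pathwise guarantee of reducing the gap from $10\eps$ to $\eps$ requires $T\ge\cP(\kappa)^{1-o(1)}\sigma^2/(\mu\eps)$. Momentum, adaptive batch sizes, and unlimited computation are all allowed.

$\bullet$ \textbf{A Matching Algorithm.} In any dimension, \texttt{Nested Batching} attains a pathwise guarantee with $\cP(\kappa)^{1+o(1)}\sigma^2/(\mu\eps)$ samples, plus one per update (Theorem~\ref{thm:upper}). The number of updates scales as $\kappa^{1/2+o(1)}$.

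$\bullet$ \textbf{Consequences for Federated Learning.} In the strongly convex federated setting of~\cite{zhu}, given a bound on the initial gap and rounds of unequal length, the factor $\kappa$ falls to $\cP(\kappa)^{1+o(1)}$ in the error and to $\kappa^{1/2+o(1)}$ in the number of rounds (Corollary~\ref{cor:fl}).

These results concern pathwise guarantees. They neither improve nor contradict the minimax rate for unbiased independent noise.

\section{Problem Formulation and Motivation}
Let $f:\R^d\to\R$ have minimum value $f^*$. Norms are Euclidean unless marked otherwise, and the starting point is the origin.

\begin{assumption}[Objective]\label{ass:f}
The function $f$ is $L$-smooth and $\mu$-strongly convex, and $f(0)-f^*\le\Delta$. We write $\kappa=L/\mu$.
\end{assumption}

A \emph{batched method with budget $T$} is a deterministic rule. At each update it uses its past answers to choose a point $x$ and an integer batch size $H\ge1$, and it receives an answer $g\in\R^d$. Its batch sizes sum to at most $T$, and it finally outputs a point $\hat x$. It may know all the problem parameters.

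\begin{assumption}[Batch Errors]\label{ass:noise}
The answer $g$ to each query $(x,H)$ satisfies
\begin{equation}\label{eq:radius}
\norm{g-\nabla f(x)}\le\sigma/\sqrt H .
\end{equation}
\end{assumption}

For independent, unbiased, norm-sub-Gaussian noise with variance proxy $\sigma_0^2$, batch means satisfy Assumption~\ref{ass:noise} with probability $1-\delta$ for $\sigma^2=O(\sigma_0^2\log(2dT/\delta))$; see Section~\ref{sec:fl}. This is the only property of the noise used in the descent argument of~\cite{zhu}, which gives an error of order $\Delta/T+\kappa\sigma^2\log T/(\mu T)$.

\begin{problem}
Call a batched method \emph{pathwise $\eps$-accurate} if $f(\hat x)-f^*\le\eps$ for all objectives and answers satisfying Assumptions~\ref{ass:f} and~\ref{ass:noise}. Find the smallest budget of such a method.
\end{problem}

\subsection{Challenges in the Analysis}
The following discussion is informal and is not used in the proofs.

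$\bullet$ \textbf{Why Are Equal Batches Wasteful?} An error of norm $\eta$ can conceal a linear term of slope $\eta$, which creates a gap of $\eta^2/(2\mu)$. Some batch must therefore have size of order $\sigma^2/(\mu\eps)$. In high dimension, order $\sqrt\kappa$ updates are needed even without noise~\cite{ny}. A method with overhead below $\sqrt\kappa$ must thus do most of its work with small batches.

$\bullet$ \textbf{Why Do Standard Hard Instances Fail?} The classical instance is a maximum of $N$ hidden coordinates~\cite{ny}. Its gradients are $\sqrt N$ times longer than their average. Each of its $N$ queries can therefore use a batch $N$ times smaller, and no overhead results. A hard instance must make the large batches uninformative even though many cheap queries help to place them.

\section{Nested Batching Algorithm}
\textbf{Core Idea.} A large batch is most useful where the gradient is already small. We locate such points by solving better-conditioned proximal subproblems with smaller batches, and we apply the same idea inside each subproblem.

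The outer loop is a proximal method for reducing the gradient norm, in the style of~\cite{kimfessler,leeparkryu}. Following an inexact proximal step with a fresh gradient comes from~\cite{monteiro}, and wrapping one solver in another comes from~\cite{catalyst}. A harmonic allocation of accuracy, costing a squared logarithm, appears for unbiased noise in~\cite{yoon}.

We say that $\varphi$ has \emph{modulus} $m\ge\mu$ if $\varphi-f$ is a known quadratic with Hessian $(m-\mu)I$. Then $\varphi$ is $m$-strongly convex and $(L+m)$-smooth. To \emph{query $\nabla\varphi$ with accuracy $\eta$}, we use a batch of size $\lceil\sigma^2/\eta^2\rceil$ and add the gradient of the quadratic. We call $\eta^{-2}$ the \emph{cost} of this query.

Let $J\ge12$ be the least integer with $J^{2J^2}\ge\kappa$. Put
\[
N_k=J^{2k},\quad S_k=\sum_{j=1}^{N_k}\frac1j,\quad m_0=3L,\quad m_k=\frac{128\,m_{k-1}}{N_k^2}.
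\]
Algorithm~\ref{alg} is designed to reduce the gradient norm from $2r$ to $r$. To reduce it from $G$ to $r<G$, the routine $\textsc{Solve}_k(\varphi,x,G,r)$ applies $x\gets\textsc{Halve}_k(\varphi,x,2^ir)$ for $i=\lceil\log_2(G/r)\rceil-1,\dots,0$. \texttt{Nested Batching} returns
\[
\hat x=\textsc{Solve}_J\big(f,0,\sqrt{2L\Delta},\sqrt{2\mu\eps}\big).
\]
All of its batch sizes are determined before the run.

\begin{algorithm}[t]
\caption{$\textsc{Halve}_k(\varphi,x,r)$, for $\varphi$ of modulus $m$}
\label{alg}
\begin{algorithmic}[1]
\If{$k=0$}
\State Query $\nabla\varphi(x)$ with accuracy $r/3$, obtaining $g$
\State \Return $x-g/(L+m)$
\EndIf
\State $N=N_k$, $S=S_k$, $\lambda=128/(mN^2)$, $\eta=r/(32S)$
\State $x_{N+1}=x$, $v_{N+1}=0$
\For{$j=N,N-1,\dots,1$}
\State $y_j=x_{j+1}-\lambda(j/2-1)v_{j+1}$
\State $\psi_j=\varphi+\norm{\cdot-y_j}^2/(2\lambda)$
\State $r_j=r\sqrt{(j+1)/(256S)}$
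\State $x_j=\textsc{Solve}_{k-1}(\psi_j,x_{j+1},2Nr,r_j)$
\State Query $\nabla\varphi(x_j)$ with accuracy $\eta$, obtaining $g_j$
\State $v_j=v_{j+1}+\frac{2}{j+1}(g_j-v_{j+1})$
\EndFor
\State \Return $x_1$
\end{algorithmic}
\end{algorithm}

\section{Main Results and Analysis}
We first record the effect of one level of nesting.

\begin{lemma}[One Level of Nesting]\label{lem:halve}
Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold. If $\varphi$ has modulus $m\ge m_k$ and $\norm{\nabla\varphi(x)}\le2r$, then $\textsc{Halve}_k$ returns a point with $\norm{\nabla\varphi}\le r$. It makes at most $U_k$ queries of total cost at most $c_k/r^2$, where $c_0=9$, $U_0=1$, and
\begin{equation}\label{eq:rec}
c_k=1024S_k^2(N_k+c_{k-1}),\quad U_k=CN_kS_kU_{k-1}
\end{equation}
for a universal constant $C$.
\end{lemma}

The proof appears at the end of this section.

\begin{remark}
A level with $N$ steps extends the range of condition numbers by a factor of order $N^2$. As long as $N$ does not exceed the inner cost, it multiplies that cost by only $O(\log^2N)$.
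\end{remark}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $d$ and $0<\eps<\Delta$, \texttt{Nested Batching} is pathwise $\eps$-accurate. It makes at most $U=\kappa^{1/2+o(1)}\log(2\Delta/\eps)$ updates and uses at most
\[
\cP(\kappa)^{1+o(1)}\frac{\sigma^2}{\mu\eps}+U
\]
samples.
\end{theorem}

\begin{proof}
We have $m_J=3L(128/J^2)^JJ^{-2J^2}\le\mu$ and $\norm{\nabla f(0)}^2\le2L\Delta$. Lemma~\ref{lem:halve} gives $\norm{\nabla f(\hat x)}^2\le2\mu\eps$, so $f(\hat x)-f^*\le\eps$.

Since $S_k\le3J\log J$ for $k\le J$, induction in~\eqref{eq:rec} gives $c_k\le A^{k+1}$ with $A=2048(3J\log J)^2$. The choice of $J$ gives
\begin{equation}\label{eq:asym}
\begin{aligned}
\log\kappa&=(2+o(1))J^2\log J,\\
\log\cP(\kappa)&=(2+o(1))J\log J.
\end{aligned}
\end{equation}
Hence $c_J\le\cP(\kappa)^{1+o(1)}$ and
\[
U_J\le(3CJ\log J)^JJ^{J(J+1)}=\kappa^{1/2+o(1)}.
\]
There are $\lceil\frac12\log_2(\kappa\Delta/\eps)\rceil$ calls to $\textsc{Halve}_J$. Their cost bounds form a geometric series with sum at most $c_J/(\mu\eps)$. A query of accuracy $\eta$ uses at most $\sigma^2\eta^{-2}+1$ samples, which gives the claim.
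\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\kappa$ exceed a universal constant, and let $\Delta\ge10\eps$ and $d\ge T+\kappa+1$. If a batched method with budget $T$ is pathwise $\eps$-accurate, then
\[
T\ge\cP(\kappa)^{1-o(1)}\frac{\sigma^2}{\mu\eps}.
\]
\end{theorem}

Section~\ref{sec:lower} contains the proof. We note three consequences.

$\bullet$ \textit{Sharp Exponent.} Suppose that $\Delta\ge10\eps$ and $\sigma^2/(\mu\eps)\ge U$, as is the case for all small $\eps$. In high dimension, the optimal budget is then $\cP(\kappa)^{1+o(1)}\sigma^2/(\mu\eps)$.

$\bullet$ \textit{Limits of Norm Bounds.} An argument that uses only~\eqref{eq:radius} can remove every positive power of $\kappa$ from the rate in~\cite{zhu}. It cannot give polylogarithmic overhead in all dimensions. This includes randomized methods whose guarantee holds for every seed.

$\bullet$ \textit{The Bad Path Can Occur.} The proof produces a failing run with errors $\xi_1,\xi_2,\dots$ of norm at most $\sigma$. Additive i.i.d.\ noise drawn uniformly from the list $\pm\xi_1,\pm\xi_2,\dots$ is unbiased and bounded. With positive probability, every sample in batch $i$ has noise $\xi_i$, for all $i$. The failing run is therefore a sample path of an oracle allowed in~\cite{zhu}.

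\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:halve}.}
Let $k=0$ and let $x'$ be the output. The function $\frac{L+m}2\norm\cdot^2-\varphi$ is convex and $L$-smooth. Comparing its gradients at $x$ and $x'$ gives
\[
\norm{\nabla\varphi(x')-\nabla\varphi(x)+g}\le\frac{L\norm g}{L+m}\le\frac{\norm g}4.
\]
Thus $\norm{\nabla\varphi(x')}\le r/3+7r/12\le r$.

Now let $k\ge1$ and assume the lemma for $k-1$. Each $\psi_j$ has modulus at least $mN^2/128\ge m_{k-1}$. The first inner call starts from gradient norm at most $2r$, so it meets its target.

Suppose that $\norm{\nabla\psi_j(x_j)}\le r_j$ for all $j\ge i$, and let $V=\max_{j\ge i}\norm{v_j}$. With $d_j=g_j-v_{j+1}$, these steps satisfy
\begin{equation}\label{eq:step}
x_{j+1}-x_j=\lambda\big(d_j+\tfrac j2v_{j+1}-\rho_j\big),
\end{equation}
where $\norm{\rho_j}\le r_j+\eta\le2r_j$. Define $\bar v_j$ and $\bar d_j$ by the same recursions from the exact gradients $\bar g_j=\nabla\varphi(x_j)$. Each update of $v$ is a convex combination, so $e_j:=d_j-\bar d_j$ has norm at most $2\eta\le2r_j$.

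Put $u_j=8/(j(j+1))$ and $F_j=\varphi(x_j)-\varphi(x_i)$. The recursion for $\bar v$ gives $u_j\bar v_{j+1}=\sum_{l=j+1}^N(u_{l-1}-u_l)\bar g_l$. By convexity,
\begin{align*}
\sum_{j=i}^Nu_j\ip{\bar g_j}{x_{j+1}-x_j}&\le\sum_{j=i}^Nu_j(F_{j+1}-F_j),\\
\sum_{j=i}^Nu_j\ip{\bar v_{j+1}}{x_{j+1}-x_j}&=\sum_{l=i+1}^N(u_{l-1}-u_l)\ip{\bar g_l}{x_l-x_i}\\
&\ge\sum_{l=i+1}^N(u_{l-1}-u_l)F_l.
\end{align*}
Subtracting and using $F_{N+1}\le2r^2/m$, we obtain
\begin{equation}\label{eq:cvx}
\frac1\lambda\sum_{j=i}^Nu_j\ip{\bar d_j}{x_{j+1}-x_j}\le\frac{u_NF_{N+1}}\lambda\le\frac{r^2}8.
\end{equation}
By~\eqref{eq:step} and Young's inequality applied to $\ip{d_j}{\rho_j+e_j}$,
\begin{align*}
\tfrac1\lambda\ip{\bar d_j}{x_{j+1}-x_j}\ge{}&\tfrac12\norm{d_j}^2+\tfrac j2\ip{d_j}{v_{j+1}}\\
&-\tfrac12\big(\norm{\rho_j}^2+\norm{e_j}^2\big)-j\eta V.
\end{align*}
After multiplication by $u_j$, the first two terms on the right sum to at least $\norm{v_j}^2-\norm{v_{j+1}}^2$. Therefore~\eqref{eq:cvx} yields
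\[
\norm{v_i}^2\le\frac{r^2}8+\sum_{j=1}^N4u_jr_j^2+8\eta SV=\frac{r^2}4+\frac{rV}4.
\]
The same bound holds for every index above $i$. Hence $V^2\le r^2/4+rV/4$, and so $V\le3r/4$.

Since $2g_i=(i+1)v_i-(i-1)v_{i+1}$, we have $\norm{g_i}\le iV$. If $i\ge2$, the next inner call starts from
\[
\norm{\nabla\psi_{i-1}(x_i)}\le iV+\eta+iV/2\le2Nr,
\]
so it also meets its target. The induction thus reaches $i=1$. There $v_1=g_1$, and $\norm{\nabla\varphi(x_1)}\le V+\eta\le r$.

The direct queries cost $1024NS^2/r^2$. The inner calls cost at most $\frac43c_{k-1}\sum_jr_j^{-2}\le1024S^2c_{k-1}/r^2$. Each inner call performs $\lceil\log_2(2Nr/r_j)\rceil=O(S)$ halvings. This proves~\eqref{eq:rec}.\qed

\section{Proof of the Lower Bound}\label{sec:lower}
We use a resisting oracle~\cite{ny} and smooth a maximum of affine functions, as in~\cite{guzman}. The intuition that small gradients cost an extra logarithm comes from~\cite{foster}. The new ingredient is a gadget that makes this extra cost compound over many levels.

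\textbf{Core Idea.} The gadget combines about $N$ smaller instances, which are revealed gradually. At each query, its gradient either has total weight $D$ on these instances or is concentrated on a few of them. Only a few queries use large batches. Their gradients therefore share a descent direction about $D$ times steeper than in the classical instance. All other queries are too coarse to detect an additional hidden slope of that size. Each level thus gains a factor of order $D^2$ in samples, where $D$ is nearly $\log N$.

\subsection{The Covering Gadget}
Fix integers $D\ge2$, $R\ge D^2$, and $h\ge1$, and put
\[
N=R^h,\qquad\gamma=10RD,\qquad\Lambda=4\gamma^{h+2D}.
\]
A \emph{module} $X$ has a height $i\ge0$, a generation $j\in\{0,\dots,D\}$, and a scale $s_X=\gamma^{i+2(D-j)}$. A module of height $0$ is a single \emph{slot}. A module of height $i\ge1$ consists of the following disjoint modules:
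\begin{itemize}
\item $R$ \emph{parts} $X_1,\dots,X_R$ of height $i-1$ and generation $j$;
\item if $j<D$, a \emph{cover} $X^+$ of height $i+1$ and generation $j+1$.
\end{itemize}
Parts and covers have scale $s_X/\gamma$, so the recursion terminates. The \emph{gadget} is a module of height $h$ and generation $0$. It has at most $(R+1)^{h+2D}\le\Lambda$ slots.

The \emph{line} of $X$ lists, in lexicographic order, the $R^i$ slots reached through parts only. The lines of the gadget and of all covers are called \emph{chains}. They partition the slots.

Assign a value $z_a$ to each slot $a$. At height $0$, let $M_X$ and $G_X$ equal the value of the slot. At greater heights, put $\beta_a=s_X(2-a/R)$ and define
\[
M_X=\max_{a\le R}\,(M_{X_a}+\beta_a).
\]
Let $G_X$ be the maximum of the \emph{part terms} $G_{X_a}+\beta_a$ and, if $X$ has a cover, of the \emph{pair terms}
\[
\big(1-\tfrac1D\big)(M_{X_a}+\beta_a)+\tfrac1D(M_{X_b}+\beta_b)+G_{X^+},\quad a<b.
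\]
If all $z_a\le1$, induction on the scale gives
\begin{equation}\label{eq:range}
M_X\le3s_X,\quad G_X\le4s_X,\quad0\le G_X-M_X\le\frac{4s_X}\gamma.
\end{equation}

A \emph{route} selects one term in each maximum met while expanding the gadget's $G$. It defines an affine function $\ip pz+b$ with $p\ge0$, and $G$ is the maximum of these functions. A route takes at most $D$ pair terms, each adding weight $1$ to $p$, and ends in a \emph{final slot} of weight $1$. Let $Q$ be the convex hull of $(0,0)$ and the pairs $(p,b)$ of all routes. Using~\eqref{eq:range} with $z\equiv1$, every $(p,b)\in Q$ satisfies
\begin{equation}\label{eq:Q}
\norm p_1\le D+1,\qquad\norm p_1+b\le\Lambda.
\end{equation}
We write $p(W)=\sum_{a\in W}p_a$.

A \emph{state} of the gadget labels each slot as closed, live, or future, according to these rules:
\begin{itemize}
\item The gadget's own chain is \emph{open}. The chain of $X^+$ is open once the whole line of $X_1$ is closed.
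\item In each open chain, the \emph{closed} slots form a prefix and the next slot is \emph{live}. If no slot remains, the chain is \emph{exhausted}.
\item All other slots are \emph{future}.
\end{itemize}
A slot is \emph{spoiled} if it lies on the line of a module whose cover has an exhausted chain.

\begin{lemma}[Heavy or Concentrated Weights]\label{lem:gadget}
Consider a state with fewer than $N$ closed slots. At most $2N$ slots are closed or live, and at most $N/R$ are spoiled.

Suppose also that $z_a\le1$ for all slots and $z_a\ge-1$ for live slots. Then there is a set $W$ of at most $(h+D)^D$ slots such that every maximizer $(p,b)\in Q$ of $\ip pz+b$ satisfies:
\begin{enumerate}
\item[(i)] $p(\mathrm{future})=0$;
\item[(ii)] $p(\mathrm{live})\le2$;
\item[(iii)] $\norm p_1/D+p(\mathrm{spoiled}\cup W)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Map each module $X$ whose cover is open to the last slot on the line of $X_1$. This slot is closed. It determines $X$, as the lowest module whose line contains it in a position other than the last. So there are at most $N$ open chains, and hence at most $N$ live slots. An exhausted cover has $R$ times as many closed slots in its chain as it spoils. Since chains are disjoint, at most $N/R$ slots are spoiled.

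If the line of $X$ contains a live slot, then $M_X\ge-1$. If moreover $X$ has positive height, then $M_X\ge s_X-1$. The gadget's chain has $N$ slots and so contains a live one, whence $G>0$. Every maximizer is therefore a mixture of optimal routes, and it suffices to prove (i)--(iii) for these. All coefficients in the recursion are positive, so an optimal route selects a maximal term in every maximum it meets.

\emph{(i)} We show that an optimal route enters only modules whose line starts with a closed or live slot. Let $X$ be such a module of positive height, with scale $s$. If its line is entirely closed, then all its parts and its cover have the same property. Otherwise, the live slot of its line lies in some part $X_t$, and $M_X\ge\beta_t-1\ge\beta_t-s/\gamma$. For $b>t$, \eqref{eq:range} gives
\[
M_{X_b}+\beta_b\le G_{X_b}+\beta_b\le M_X+\frac{5s}\gamma-\frac sR\le M_X-\frac s{2R}.
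\]
A pair term with $b>t$ is thus at most $M_X-s/(2RD)+4s/\gamma<M_X$. Only parts with index at most $t$ can be selected. If a pair term is selected, then $t\ge2$, so the cover is open.

\emph{(ii)} In a selected pair $a<b$, the line of $X_a$ is closed by the preceding argument. Each pair term thus puts weight at most $1/D$ on live slots, and the final slot adds at most $1$.

\emph{(iii)} Suppose that an optimal route evaluates $G_X$, and that $X$ has a cover whose chain is not exhausted. We claim that at most one part term of $G_X$ is maximal. If parts $a<b$ were both maximal, the argument for (i) would show that the cover is open. Its chain then contains a live slot, so $G_{X^+}\ge s_X/\gamma-1\ge s_X/(2\gamma)$. By~\eqref{eq:range}, the pair term $(a,b)$ would be at least
\[
G_X-4s_X/\gamma^2+s_X/(2\gamma)>G_X,
\]
which is impossible.

Now consider any optimal route. If it takes $D$ pair terms, then $\norm p_1\ge D$. If it evaluates $G_X$ at a module with an exhausted cover, it puts weight $1$ on the line of $X$, which is spoiled.

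In the remaining case, the claim applies at every module of positive height where the route evaluates $G$. Its final slot is then determined by the sequence of heights at which it takes pair terms. There are at most $\sum_{j<D}(h+D)^j\le(h+D)^D$ such sequences. Let $W$ be the set of the resulting final slots.
\end{proof}

\subsection{The Hard Instance}
We now assign new values to $J$ and $N_k$. For a large integer $J$, put $\omega=\lceil\log J\rceil$ and
\[
D=\Big\lfloor\frac J{\omega^2}\Big\rfloor,\quad R=D^\omega,\quad h_k=\Big\lceil\frac{2k}\omega\Big\rceil+D,\quad n_k=D^{2k}.
\]
For $1\le k\le J$, let $N_k,\Lambda_k,Q_k$ belong to the gadget of height $h_k$. For large $J$ we have $D\ge17$, $h_k+D\le D^2$, and $\omega D\ge2D+\omega$. Consequently,
\begin{equation}\label{eq:narrow}
n_k(h_k+D)^D\le D^{2k+2D}\le N_k/R.
\end{equation}
Both $\log N_k$ and $\log\Lambda_k$ equal $(2k+O(J/\omega))\log D$. Hence $\log\prod_kN_k\Lambda_k\sim2J^2\log J$ as $J\to\infty$. Choose the largest $J$ with
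\begin{equation}\label{eq:J}
1+16\textstyle\prod_{k=1}^JN_k\Lambda_k\le\kappa.
\end{equation}
Then~\eqref{eq:asym} holds again, and $(D^2/64)^J/128=\cP(\kappa)^{1-o(1)}$. It therefore suffices to defeat every method with
\begin{equation}\label{eq:budget}
T\le\Big(\frac{D^2}{64}\Big)^J\frac{\sigma^2}{128\mu\eps}.
\end{equation}

Define slopes $\alpha_k$, sample allowances $t_k$, and value scales $\theta_k$ by $\alpha_J^2=16\mu\eps$, $t_J=2T$, $\theta_J=\eps$, and
\[
\alpha_{k-1}^2=\frac{16N_k}{D^2}\alpha_k^2,\qquad t_{k-1}=\frac{t_k}{N_k},\qquad\theta_{k-1}=\frac{\theta_k}{\Lambda_k}.
\]
Let $L'=L-\mu$. From~\eqref{eq:J}, \eqref{eq:budget}, and $16(D+1)\le D^2$, we obtain $L'\ge16\mu$ and, for $0\le k\le J$,
\begin{equation}\label{eq:params}
\frac{\alpha_0^2(D+1)^J}{L'}\le\theta_0,\qquad\frac{\alpha_k^2t_k}{n_k}\le\frac{\sigma^2}{4^{J+1}16^k}.
\end{equation}

\textbf{Plans.} Build a tree with its root at level $J$ and its leaves at level $0$. A node at level $k\ge1$ has one child for each slot of the gadget of height $h_k$. There are at most $2\prod_k\Lambda_k\le\kappa$ nodes.

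A \emph{plan} $\zeta$ assigns numbers $\pi_u,w_u\ge0$ to each node $u$, and a number $b_u$ to each internal node. We require $\pi_{\rm root}=1$ and
\begin{align*}
\big((\pi_v)_{v\text{ child of }u},\,b_u\big)&\in\pi_uQ_k&&\text{at level }k\ge1,\\
w_u&\ge\alpha_0\pi_u&&\text{at leaves.}
\end{align*}
The \emph{bonus} $B(\zeta)$ is the sum of $\theta_{k-1}b_u$ over internal nodes $u$, where $k$ is the level of $u$. By~\eqref{eq:Q} and induction, $\pi_u\le(D+1)^J$, and the subtree of a level-$k$ node $u$ contributes at most $\theta_k\pi_u$ to the bonus. In particular, $B(\zeta)\le\eps$.

During the run, the adversary \emph{closes} nodes. A closed node $u$ receives a unit vector $e_u\in\R^d$. If its level is $k\ge1$, it also receives a vector $\nu^u\ge0$ indexed by its children, and the \emph{slope constraint}
\begin{equation}\label{eq:slope}
w_u\ge\alpha_k\Big(\pi_u-\sum_v\nu^u_v\pi_v\Big)
\end{equation}
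is imposed from then on. In the end all nodes are closed, and the vectors $e_u$ are orthonormal. With $x_u=\ip{e_u}x$, define
\begin{align*}
\Phi(\zeta;x)&=\sum_uw_ux_u+B(\zeta)-\frac{\norm w^2}{2L'},\\
f(x)&=\frac\mu2\norm x^2+\max_\zeta\Phi(\zeta;x).
\end{align*}
The maximum is over \emph{final plans}, meaning those that satisfy all slope constraints. As a function of $(x_u)$, it is the conjugate of a closed $1/L'$-strongly convex function of $w$. Hence $f$ is $L$-smooth and $\mu$-strongly convex, and $\nabla f(x)=\mu x+\sum_uw^*_ue_u$ for any maximizer $\zeta^*$.

\textbf{The Adversary.} Initially no node is closed. The root is live. The closed children of a live node determine a state of its gadget, which labels its other children as live or future. All descendants of a future node are future. A query $(x,H)$ is handled in four steps.
\begin{enumerate}
\item Set $x_u=0$ for all nodes not yet closed. Find a plan $\hat\zeta=(\hat\pi,\hat b,\hat w)$ that maximizes $\Phi(\cdot\,;x)$ under the slope constraints imposed so far.
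\item Charge each live node $u$ at level $k$ the amount $H\hat\pi_u/2^{J-k}$. Call the query \emph{precise for $u$} if this charge is at least $t_k/n_k$.
\item Close each live node whose total charge has reached its allowance, together with all its remaining descendants. Choose each new $e_u$ orthogonal to the earlier ones and to all queries so far, including $x$.
\item Answer with $g=\mu x+\sum_{u\text{ closed}}\hat w_ue_u$.
\end{enumerate}
The root is charged at most $T<t_J$, so it stays live. Once the method outputs $\hat x$, we close all remaining nodes, using vectors that are also orthogonal to $\hat x$. These choices are possible because $d\ge T+\kappa+1$. The vectors $\nu^u$ are specified in the next lemma.

\subsection{Analysis of the Adversary}
\begin{lemma}[Structure of the Plans]\label{lem:plans}
At every query, $\hat\pi$ vanishes on future nodes, and the live nodes at level $k$ have total weight at most $2^{J-k}$. When a node $u$ at level $k\ge1$ is closed, one can choose $\nu^u\ge0$ with $\norm{\nu^u}^2\le8N_k/D^2$ such that
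\begin{equation}\label{eq:precise}
\sum_v\nu^u_v\hat\pi_v\ge\hat\pi_u
\end{equation}
at every query that was precise for $u$.
\end{lemma}

\begin{proof}
We argue by induction over queries. The invariant is that each live node at level $k\ge1$ has fewer than $N_k$ closed children.

If $u$ is not closed, then $x_u=0$, so $\hat w_u$ takes its least feasible value. This is $0$ at an internal node and $\alpha_0\hat\pi_u$ at a leaf. Put $y_u=x_u-\hat w_u/L'$. By first-order optimality, $\hat\zeta$ maximizes the linear function $\sum_uw_uy_u+B(\zeta)$ over the current plans. Every $w_u$ can be increased freely, so $y\le0$.

For a node $v$ at level $k-1$, let $z_v$ be the largest possible contribution of its subtree to this linear function when $\pi_v=1$. The bonus bound and $y\le0$ give $z_v\le\theta_{k-1}$. If $v$ is live and internal, then $z_v\ge0$, since all other variables of its subtree may be zero. If $v$ is a live leaf, then $z_v=-\alpha_0^2\hat\pi_v/L'\ge-\theta_0$ by~\eqref{eq:params}.

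Now let $u$ be live, at level $k\ge1$, with $\hat\pi_u>0$. All constraints inside a subtree are positively homogeneous, and $u$ has no slope constraint. Hence $((\hat\pi_v)_v,\hat b_u)/\hat\pi_u$ maximizes $\ip pz+\theta_{k-1}b$ over $Q_k$, and Lemma~\ref{lem:gadget} applies to $z/\theta_{k-1}$. If $\hat\pi_u=0$, its children have weight zero as well. Parts (i) and (ii), applied from the root downward, prove the first sentence of the lemma.

By (ii), the children of $u$ are together charged no more than $u$. If $u$ remains live, its total charge is below $N_kt_{k-1}$, while each closed child has been charged at least $t_{k-1}$. This preserves the invariant.

Finally, at most $n_k$ queries are precise for $u$. Let $O$ be the set of children that were closed or live at one of these queries. Let $W'$ be the union of the spoiled sets and the sets $W$ from Lemma~\ref{lem:gadget} at these queries. The spoiled set and the set of non-future slots only grow with time. So $|O|\le2N_k$, and~\eqref{eq:narrow} gives $|W'|\le2N_k/R\le2N_k/D^2$. Take
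\[
\nu^u=\mathbf 1_O/D+\mathbf 1_{W'}.
\]
Its norm is at most $2\sqrt{2N_k}/D$, and parts (i) and (iii) give~\eqref{eq:precise}.
\end{proof}

\begin{lemma}[The Answers Are Valid]\label{lem:valid}
Every answer satisfies~\eqref{eq:radius} for the final function $f$.
\end{lemma}

\begin{proof}
Fix a query $(x,H)$, and use the labels in force when it arrives. Every vector $e_u$ chosen afterward is orthogonal to $x$. Step~1 therefore uses the true function $\Phi(\cdot\,;x)$, and maximizes it over a superset of the final plans.

Let $E_k$ be the sum of $\alpha_k^2\hat\pi_u^2$ over the live nodes at level $k$ for which the query is not precise. Each such node has $\hat\pi_u<2^{J-k}t_k/(n_kH)$. Lemma~\ref{lem:plans} and~\eqref{eq:params} give
\begin{equation}\label{eq:E}
E_k\le\frac{4^{J-k}\alpha_k^2t_k}{n_kH}\le\frac{\sigma^2}{4\cdot64^kH}.
\end{equation}

Form $\zeta'$ from $\hat\zeta$ by raising $w_u$ from $0$ to $\alpha_k\hat\pi_u$ at each internal node counted in these sums. Then~\eqref{eq:slope} holds at those nodes. It holds at the other live internal nodes by~\eqref{eq:precise}, at future nodes because their weights vanish, and at closed nodes by construction. So $\zeta'$ is a final plan.

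Let $\zeta^*$ be an optimal final plan at $x$. Strong concavity in $w$ and the optimality of $\hat\zeta$ over the larger set imply
\begin{align*}
\frac{\norm{w^*-\hat w}^2}{2L'}&\le\Phi(\hat\zeta;x)-\Phi(\zeta^*;x)\\
&\le\Phi(\hat\zeta;x)-\Phi(\zeta';x)=\frac1{2L'}\sum_{k\ge1}E_k.
\end{align*}
The only nonzero entries of $\hat w$ omitted in Step~4 belong to live leaves that remain unclosed. Since $n_0=1$, the query is not precise for those leaves. Thus, by~\eqref{eq:E},
\[
\norm{g-\nabla f(x)}\le\sqrt{E_0}+\Big(\sum_{k\ge1}E_k\Big)^{1/2}\le\frac\sigma{\sqrt H}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
In a final plan, let $Z_u$ be the sum of $w_v^2$ over the subtree of a node $u$ at level $k$. We claim that $Z_u\ge\alpha_k^2\pi_u^2/2$. This is clear at leaves. For $k\ge1$, constraint~\eqref{eq:slope} and Cauchy--Schwarz give
\[
\pi_u^2\le\Big(\frac1{\alpha_k^2}+\frac{2\norm{\nu^u}^2}{\alpha_{k-1}^2}\Big)\Big(w_u^2+\sum_{v\text{ child of }u}\frac{\alpha_{k-1}^2\pi_v^2}2\Big).
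\]
The first factor is at most $2/\alpha_k^2$ by Lemma~\ref{lem:plans}, and the second is at most $Z_u$ by induction. This proves the claim. Hence $\norm w^2\ge8\mu\eps$ in every final plan.

The vectors $w$ of final plans form a polyhedron. Let $w^\circ$ be its point of least norm, so that $\ip w{w^\circ}\ge\norm{w^\circ}^2$ throughout it. Evaluating $f$ at $-\mu^{-1}\sum_uw^\circ_ue_u$ gives
\[
f^*\le\eps-\frac{\norm{w^\circ}^2}{2\mu}\le-3\eps.
\]
Next, consider the final plan with $\pi_{\rm root}=1$, $w_{\rm root}=\alpha_J$, and all other variables zero. Since $\alpha_J^2/(2L')\le\eps$, it shows that
\[
f(x)\ge\frac\mu2\norm x^2+\alpha_J\ip{e_{\rm root}}x-\eps\qquad\text{for all }x.
\]
It follows that $f^*\ge-9\eps$. As $f(0)\le\eps$, Assumption~\ref{ass:f} holds with $\Delta=10\eps$, and Lemma~\ref{lem:valid} gives Assumption~\ref{ass:noise}. Finally, $\hat x$ is orthogonal to $e_{\rm root}$, so $f(\hat x)\ge-\eps\ge f^*+2\eps$. No method obeying~\eqref{eq:budget} is pathwise $\eps$-accurate.\qed

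\section{Extension to the Federated Setting}\label{sec:fl}
As in~\cite{zhu}, let $f=\frac1M\sum_{i=1}^Mf_i$, where agent $i$ can draw $T$ stochastic gradients of $f_i$. Samples are unbiased and independent across agents and time. The noise $\xi$ in each sample satisfies $\mathbb E\exp(\norm\xi^2/\sigma_0^2)\le e$. Only the average $f$ must satisfy Assumption~\ref{ass:f}.

The server runs \texttt{Nested Batching}. For each query $(x,H)$, every agent averages $H$ samples at $x$, and the server averages the results. Each query is one communication round, so the rounds have unequal lengths.

\begin{corollary}[Strongly Convex Federated Learning]\label{cor:fl}
In this setting, let $\delta\in(0,1)$. There is $U=\kappa^{1/2+o(1)}\log(2MT)$ such that, if $T\ge2U$, the protocol uses at most $U$ rounds and, with probability at least $1-\delta$,
\[
f(\hat x)-f^*\le\frac\Delta{MT}+\cP(\kappa)^{1+o(1)}\frac{\sigma_0^2\log(2dT/\delta)}{\mu MT}.
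\]
\end{corollary}

\begin{proof}
We use~\cite[Corollary~7]{jin} in the form given in~\cite[Lemma~4]{zhu}. It states that the mean of $n$ independent zero-mean vectors with the above moment bound has norm at most $c\sigma_0\sqrt{\log(2d/\delta')/n}$ with probability at least $1-\delta'$, where $c$ is universal.

Apply this conditionally in each round, with $n=MH$ and $\delta'=\delta/T$. By a union bound, Assumption~\ref{ass:noise} holds with probability at least $1-\delta$ for $\sigma^2=c^2\sigma_0^2\log(2dT/\delta)/M$. Let $\Gamma=\cP(\kappa)^{1+o(1)}$ be the factor in Theorem~\ref{thm:upper}, and take $\eps=\Delta/(MT)+2\Gamma\sigma^2/(\mu T)$. If $\eps\ge\Delta$, the server returns the origin. Otherwise, Theorem~\ref{thm:upper} gives accuracy $\eps$ with at most $U$ rounds and $T/2+U\le T$ samples per agent.
\end{proof}

\textbf{Main Takeaways.} The error in~\cite[Theorem~3]{zhu} has the factor $\kappa\log(MT)$ where ours has $\cP(\kappa)^{1+o(1)}$. Both proofs use the same concentration inequality, and neither restricts heterogeneity. By Theorem~\ref{thm:lower}, a deterministic server that uses only the averaged answers and their confidence radii cannot lower the exponent of $\cP(\kappa)$ in high dimension.

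\section{Conclusion}
We asked how much is lost when batch errors are controlled only in norm. For deterministic methods on smooth, strongly convex objectives, in high dimension and at high accuracy, the loss is $\exp((1+o(1))\sqrt{\log\kappa\log\log\kappa})$. Nested batch sizes attain this factor, and a recursive covering construction shows that it is necessary. The result is asymptotic in $\kappa$, and we have not optimized constants. Our lower bound needs a dimension that grows with the budget, so the price of pathwise guarantees in fixed dimension remains open.

\end{document}
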